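# THE COST OF SOLVING THE RELAXED OPTIMALITY SYSTEM IN OPTIMAL CONTROL OF ABSTRACT ELLIPTIC VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bergounioux relaxed the control of $Ay+\partial\Phi(y)\ni Bu+f$ by allowing a Fenchel gap $\alpha$, and derived an optimality system intended for computation. We count the evaluations of the solution operator, or of resolvents of $\partial\Phi$, needed to satisfy this system with gap at most $\alpha$, state residual $\sqrt\alpha$ and stationarity residual $\varepsilon$. For normalized problems with a smooth Lipschitz state cost and no state constraint, the worst case over all $\Phi$ and all dimensions has exact order $\alpha^{-1/2}\varepsilon^{-2}$, provided $\alpha$ is small and $\varepsilon\le c/\log^2(1/\alpha)$. The lower bound holds for all randomized algorithms. A logarithmic restriction is necessary: the cost has strictly smaller order when $\varepsilon^2\log(1/\alpha)\to\infty$. With one linear state constraint, no bound independent of the dimension exists.

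**Key Words:** Optimal Control, Variational Inequalities, Relaxation, Oracle Complexity, Lower Bounds.

**AMS Subject Classification:** 49J40, 49M29, 90C60

## 1. Introduction.

This paper deals with the cost of computing stationary points of control problems governed by elliptic variational inequalities. Optimality conditions for these problems go back to Barbu [2] and Mignot & Puel [12], among others. Bergounioux [3] treats an arbitrary convex potential $\Phi$. She replaces $z\in\partial\Phi(y)$ with $\Phi(y)+\Phi^*(z)-\langle z,y\rangle\le\alpha$ and obtains Lagrange multipliers for $\alpha>0$. Her qualification condition fails at $\alpha=0$, and she proposes to compute with a small positive $\alpha$ [3, Remark 5.3]. We ask what a small $\alpha$ costs, and whether a better method, such as path-following in $\alpha$ (see [9]), can avoid that cost.

The closest results we know come from bilevel optimization. Lu & Mei [10] and Alcantara, Inoue & Takeda [1] give upper bounds for approximate KKT points of value function and Moreau gap reformulations. When the lower level is strongly convex with a Lipschitz Hessian, about $\varepsilon^{-2}$ gradient evaluations suffice (Chen, Ma & Zhang [7]). Chen, Ji & Zhang [6] prove lower bounds of this order, with a factor depending on the condition number. These lower bounds do not grow as the tolerated gap decreases, and they concern algorithms that see only derivatives.

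We prove a lower bound $c\,\alpha^{-1/2}\varepsilon^{-2}$ for well-conditioned problems, even when the algorithm can solve the variational inequality exactly for any load. We start from the chain functions of Carmon, Duchi, Hinder & Sidford [5], but rescaling them is not enough. The rescaled function has slope of order $\alpha^{-1/4}$, whereas the solution operator is $1$-Lipschitz. Moreover, large loads let the algorithm observe the problem at coarse scales. We therefore build a chain that is hidden at all scales simultaneously.

Section 2 states the results and Section 3 proves the upper bound. Sections 4 and 5 prove the lower bound. Section 6 gives an example with a state constraint.

## 2. Setting the Problem.

Let $V\subset H\subset V'$ and $U$ be Hilbert spaces as in [3], the injection of $V$ in $H$ being dense and compact. Except in Remark 5.1, we identify $V'$ with $V$ through the canonical isomorphism. We write $|\cdot|$ and $(\cdot,\cdot)$ for the norms and scalar products of $V$, $U$ and Euclidean spaces.

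Let $\Phi:V\to\mathbb R\cup\{+\infty\}$ be convex, proper and lower semicontinuous, and let $f\in V$. We assume that:

- $A:V\to V$ and $B:U\to V$ are linear, with $(Av,v)\ge|v|^2$, $\|A\|\le\kappa$ and $\|B\|\le1$;
- $g:V\to\mathbb R$ is convex and differentiable, $|g'|\le1$, and $g'$ is $1$-Lipschitz;
- $h:U\to\mathbb R$ is convex, continuous and coercive, and $U_{ad}\subset U$ is closed and convex.

The solution operator $S=(A+\partial\Phi)^{-1}$ is $1$-Lipschitz. The control problem is to minimize
$$j(u)=g(S(f+Bu))+h(u)$$
over $U_{ad}$. A control $u^0\in U_{ad}$ with $j(u^0)-\inf_{U_{ad}}j\le1$ is given. We call this class of problems $\mathcal C(\kappa)$.

Set $G(y,z)=\Phi(y)+\Phi^*(z)-(y,z)\ge0$. Without its state constraint and its auxiliary bound $|z|_H\le R$, the relaxed problem of [3] is
$$(\mathcal P_\alpha)\qquad \min\{\,g(y)+h(u)\ :\ Ay+z=Bu+f,\ \ G(y,z)\le\alpha,\ \ u\in U_{ad}\,\}.$$
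Its optimality system [3, (5.4)–(5.7)] leads to the following notion, in which $N_{U_{ad}}$ is the normal cone.

**DEFINITION 2.1.** *An $(\alpha,\varepsilon)$-solution consists of $u\in U_{ad}$, $\lambda\ge0$ and $y,z,y^*,z^*\in V$ with $z^*\in\partial\Phi(y)$ and $y^*\in\partial\Phi^*(z)$, such that, with $q=\lambda(y-y^*)$,*
$$G(y,z)\le\alpha,\qquad |Ay+z-Bu-f|\le\sqrt\alpha,\tag{2.1}$$
$$|g'(y)+A^*q+\lambda(z^*-z)|\le\varepsilon,\tag{2.2}$$
$$\operatorname{dist}\big(B^*q,\ \partial h(u)+N_{U_{ad}}(u)\big)\le\varepsilon.\tag{2.3}$$

Such a point solves the optimality system exactly for the parameter $\alpha'=G(y,z)\le\alpha$, once $f$ is perturbed by at most $\sqrt\alpha$ and $g,h$ by linear forms of norm at most $\varepsilon$. The tolerance $\sqrt\alpha$ is the size of the state error that the relaxation itself permits. A lower bound for this notion also holds for every stricter one.

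We use the oracle model of [13]. The algorithm knows all the data except $\Phi$, and operations that do not involve $\Phi$ are free. A *call* returns either $S(F)$ or $(I+\tau\partial\Phi)^{-1}F$, together with the value of $\Phi$ at that point. The algorithm chooses $F\in V$ and $\tau>0$.

**THEOREM 2.1.** *Let $\alpha,\varepsilon\in(0,1]$. A deterministic algorithm finds an $(\alpha,\varepsilon)$-solution of every problem in $\mathcal C(\kappa)$ with at most*
$$C\,\alpha^{-1/2}\varepsilon^{-2}\exp\Big(-c\,\big(\varepsilon^2\log(1/\alpha)\big)^{1/3}\Big)$$
*calls, where $C$ depends only on $\kappa$ and $c>0$ is absolute.*

**THEOREM 2.2.** *There is an absolute constant $c>0$ with the following property. Let $V$ be infinite dimensional and let $A$ be the canonical isomorphism (for instance $-\Delta$ on $H^1_0(\Omega)$). Let*
$$0<\alpha\le c,\qquad 0<\varepsilon\le c/\log^2(1/\alpha).\tag{2.4}$$
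*Then there is a finite family of problems in $\mathcal C(1)$, differing only in $\Phi$, such that:*

*i. $g$ is linear, $U_{ad}=U=\mathbb R^N$ and $h(u)=\frac\nu2|u|^2$, where $N$, $\nu$ and $B$ depend on $\alpha,\varepsilon$. Each $\Phi$ is $\frac12$-strongly convex with a $2$-Lipschitz gradient.*

*ii. For every randomized algorithm making at most $c\,\alpha^{-1/2}\varepsilon^{-2}$ calls, there is a member of the family on which it returns the control of an $(\alpha,\varepsilon)$-solution with probability at most $1/100$.*

*This remains true if a call may also evaluate $\nabla\Phi$ or $\nabla\Phi^*$, and if every call reveals the germ of $\Phi$ at the corresponding state.*

Hence the cost has exact order $\alpha^{-1/2}\varepsilon^{-2}$ in the range (2.4). For $\varepsilon=\sqrt\alpha$ this is $\alpha^{-3/2}$.

## 3. Penalization and the Upper Bound.

Throughout this section $t=\sqrt\alpha/4$.

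### 3.1. Elementary moves.

We first penalize Fukushima's regularized gap function [8], following Marcotte & Zhu [11]. The descent argument is of a standard type (compare [7, 10]).

**LEMMA 3.1.** *Given $u\in U_{ad}$, at most $C(\kappa)\varepsilon^{-2}$ calls produce either an $(\alpha,\varepsilon)$-solution, or $u'\in U_{ad}$ with*
$$j(u')\le j(u)-t,\qquad |u'-u|\le 8t/\varepsilon .$$

In the second case we call the passage from $u$ to $u'$ an *elementary move*.

*Proof* - For $F\in V$ consider the convex-concave function
$$L(F;y,y^*)=tg(y)+(Ay-F,y-y^*)+\Phi(y)-\Phi(y^*)-\tfrac12|y-y^*|^2$$
on $(\operatorname{dom}\Phi)^2$. Its saddle points $X=(y,y^*)$ are the solutions of $(F,F)\in M(X)+\partial\Phi(y)\times\partial\Phi(y^*)$, where
$$M(X)=\big(tg'(y)+Ay+A^*(y-y^*)-(y-y^*),\ \ Ay-(y-y^*)\big).$$
The linear part of $M$ has quadratic form $2(Ay,y)-|y|^2+|y^*|^2\ge|X|^2$. So $M$ is $1$-strongly monotone, and its Lipschitz constant is at most some $L_\kappa\geq 1$. The saddle point $X(F)$ therefore exists, is unique, and is $\sqrt2$-Lipschitz in $F$. Without the term $tg'$ it would be $(SF,SF)$, so $|X(F)-(SF,SF)|\le t$.

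Let $t\hat g(F)$ be the saddle value, and let $q(F)=(y-y^*)/t$ at the saddle point. The variational inequality for $SF$ gives $L(F;SF,y^*)\le tg(SF)$ and $L(F;y,SF)\ge tg(y)+\frac12|y-SF|^2$. Hence
$$g(SF)-t/2\le\hat g(F)\le g(SF).\tag{3.1}$$
If $X(F)=(y,y^*)$ and $X(\tilde F)=(\tilde y,\tilde y^*)$, then $t\hat g(\tilde F)\le L(\tilde F;y,\tilde y^*)$ and $t\hat g(F)\ge L(F;y,\tilde y^*)$. Subtracting, we get
$$\hat g(\tilde F)-\hat g(F)\le-(q(F),\tilde F-F)+\sqrt2\,|\tilde F-F|^2/t .\tag{3.2}$$

• *The iteration.* A forward-backward step for the inclusion above, with step size $\tau=L_\kappa^{-2}$, costs two calls. It multiplies the distance to $X(F)$ by at most $(1-L_\kappa^{-2})^{1/2}$. A step from $X$ to $X^+=(y,y^*)$ also provides $(z^*,z)\in\partial\Phi(y)\times\partial\Phi(y^*)$ such that
$$r:=(z^*,z)+M(X^+)-(F,F)=(X-X^+)/\tau+M(X^+)-M(X).$$
Thus a number of steps depending only on $\kappa$ makes $|r|$ at most one third of the initial distance to $X(F)$. We call these steps a *sweep*. Strong monotonicity gives $|X^+-X(F)|\le|r|$.

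Set $u_0=u$, $F_k=f+Bu_k$ and $X_{-1}=(SF_0,SF_0)$. At stage $k$, a sweep for $F_k$ started at $X_{k-1}$ produces $X_k=(y_k,y_k^*)$, $z_k^*$, $z_k$ and $r_k$. With $q_k=(y_k-y_k^*)/t$, let $u_{k+1}$ minimize
$$h(v)-(B^*q_k,v)+2|v-u_k|^2/t$$
over $v\in U_{ad}$. Put $E_k=|r_k|$, $d_k=|u_{k+1}-u_k|$ and $s_k=(E_k^2+d_k^2)^{1/2}$. Then
$$E_0\le t/3,\qquad 3E_{k+1}^2\le\tfrac13(E_k+\sqrt2\,d_k)^2\le s_k^2 .\tag{3.3}$$

• *Suppose $s_k\le\varepsilon t/4$.* We claim that $u_{k+1}$, $\lambda=1/t$ and $y_k,z_k,y_k^*,z_k^*$ form an $(\alpha,\varepsilon)$-solution. The optimality condition for $u_{k+1}$ gives (2.3). Let $v=y_k-y_k^*$. Subtracting the two components of $r_k$ gives
$$|tg'(y_k)+A^*v+z_k^*-z_k|\le\sqrt2E_k\le\varepsilon t,$$
which is (2.2). It follows that
$$0\le G(y_k,z_k)=\Phi(y_k)-\Phi(y_k^*)-(z_k,v)\le(z_k^*-z_k,v)\le2t|v|-|v|^2\le t^2 .$$
In particular $|v|\le2t$. By the second component of $r_k$, the state residual is at most $|v|+E_k+d_k\le\sqrt\alpha$. This proves (2.1).

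• *Otherwise the cost decreases.* For $\vartheta\in[0,1]$ let $u_k^\vartheta=u_k+\vartheta(u_{k+1}-u_k)$. We have $|q_k-q(F_k)|\le\sqrt2E_k/t$ and
$$h(u_{k+1})-h(u_k)\le(B^*q_k,u_{k+1}-u_k)-4d_k^2/t.$$
With (3.2) and the convexity of $h$, the function $\hat\jmath(v)=\hat g(f+Bv)+h(v)$ satisfies
$$\hat\jmath(u_k^\vartheta)-\hat\jmath(u_k)\le\vartheta\big(\sqrt2E_kd_k+(\sqrt2-4)d_k^2\big)/t\le\vartheta(E_k^2-2d_k^2)/t .$$
Let $\mathcal E_k=\hat\jmath(u_k)+3E_k^2/t$. By (3.1) and (3.3),
$$\mathcal E_0\le j(u)+t/3,\qquad \mathcal E_{k+1}\le\mathcal E_k-s_k^2/t,\qquad\hat\jmath(u_k^\vartheta)\le\mathcal E_k-\vartheta s_k^2/t .$$
As long as no solution is found, $s_k>\varepsilon t/4$. We therefore reach $n\le32/\varepsilon^2$ and $\vartheta\in(0,1]$ with $\sum_{k<n}s_k^2+\vartheta s_n^2=2t^2$. Take $u'=u_n^\vartheta$. Then $j(u')\le j(u)+t/3-2t+t/2\le j(u)-t$, and
$$|u'-u|\le\sum_{k<n}s_k+\vartheta s_n\le\frac{2t^2}{\varepsilon t/4}=\frac{8t}\varepsilon .\qquad\blacksquare$$

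At most $1/t$ successive elementary moves can be made from $u^0$. This already gives the bound $C\alpha^{-1/2}\varepsilon^{-2}$.

### 3.2. Extrapolation.

After a move, we try to repeat the same displacement. If this fails, the path of descent must bend. By the parallelogram law it cannot bend at too many scales. This use of uniform convexity is familiar in metric geometry (see Bourgain [4]).

*Proof of Theorem 2.1* - Let $n_*$ be the least integer with $2^{n_*}t>1$, and let $Q=640/\varepsilon^2$. Let $p\ge1$ be the least integer such that $\eta=2^{-p}$ satisfies $n_*\eta^3\le Q/2$. Set $\gamma=\eta^2/(48Q)$ and $D_n=2^nt$. Note that $(1+\gamma)^{p+1}\le2$.

We define recursively a *move of rank $n$* from $u$ to $u'$, which satisfies $j(u')\le j(u)-D_n$. The whole procedure stops as soon as Lemma 3.1 finds a solution. To a move of rank $n$ containing $k$ elementary moves we attach
$$W=(w,v)\in U\times\mathbb R,\qquad w=\frac{u'-u}{D_n},\qquad v=\frac8\varepsilon\Big(\frac{1+\gamma}2\Big)^nk .$$

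A move of rank $0$ is an elementary move. A move of rank $n+1$ begins with a move of rank $n$ from $u$ to $u_1$, with vector $W_1=(w_1,v_1)$.

If $n\ge p$ and $v_1^2>8\eta Q$, we make a *test*, which costs one call. Let $\hat u$ minimize $h$ over the points of $U_{ad}$ within distance $\eta D_n/2$ of $2u_1-u$. The test succeeds if such points exist and $j(\hat u)\le j(u)-(2-\eta)D_n$. After a success we finish with a move of rank $n-p$ from $\hat u$, with vector $W_3=(w_3,v_3)$.

In all other cases we finish with a move of rank $n$ from $u_1$ to some $u_2$, with vector $W_2=(w_2,v_2)$.

We claim that every completed move of rank $n\le n_*$ satisfies
$$|W|^2\le Q_n:=Q/2+n\eta^3\le Q.\tag{3.4}$$
For $n\le p$ this follows from $|w|\le8/\varepsilon$ and $v\le16/\varepsilon$. We now pass from $n\ge p$ to $n+1$. If two moves of rank $n$ are used, the parallelogram law gives
$$|W|^2\le Q_n-\tfrac14|W_1-W_2|^2+3\gamma\bar v^2,\qquad\bar v=\tfrac12(v_1+v_2).\tag{3.5}$$

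• *No test was made.* Then $\bar v^2\le2v_1^2+\frac12(v_2-v_1)^2$ and $v_1^2\le8\eta Q$. So (3.5) gives $|W|^2\le Q_n+48\gamma\eta Q=Q_{n+1}$.

• *The test failed.* If $u_2$ were in the test ball, we would have $h(\hat u)\le h(u_2)$ and $|\hat u-u_2|\le\eta D_n$. Then $j(\hat u)\le j(u_2)+\eta D_n$, and the test would have succeeded. Hence $|w_1-w_2|>\eta/2$, and (3.5) gives $|W|^2\le Q_n-\eta^2/16+3\gamma Q=Q_n$.

• *The test succeeded.* Then $|w|\le|w_1|+\eta/4+\eta|w_3|/2$ and $v\le(1+\gamma)v_1/2+\eta v_3$. By the triangle inequality,
$$|W|\le\big(|w_1|^2+v_1^2/2\big)^{1/2}+2\eta\sqrt Q\le(Q_n-4\eta Q)^{1/2}+2\eta\sqrt Q\le\sqrt{Q_n}.$$

This proves (3.4). Consequently a completed move of rank $n$ contains at most $4\,(2/(1+\gamma))^n$ elementary moves, and fewer tests than elementary moves.

Start a move of rank $n_*$ from $u^0$. It cannot be completed, since $D_{n_*}>1$, so a solution is found. At that time the work done consists of completed moves of distinct ranks below $n_*$, at most one test after each, and one last application of Lemma 3.1. The number of calls is therefore at most $C\varepsilon^{-2}2^{n_*}(1+\gamma)^{-n_*}$.

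Finally, $2^{n_*}\le8\alpha^{-1/2}$ and $n_*\ge\frac12\log(1/\alpha)$. If $p\ge2$, then $n_*\eta^3>Q/16$, so $\gamma n_*\ge c(\varepsilon^2n_*)^{1/3}$. If $p=1$, then $\varepsilon^2n_*$ is bounded and the exponential factor can be absorbed in $C$. $\blacksquare$

## 4. A Chain with Many Scales.

From now on $C$ denotes absolute constants. Let $\Gamma\ge2$ be a power of two, let $\mu=\Gamma^{-2}$, and let $J$ be an integer with $1\le J\le\Gamma$. The variable $s$ below will measure how far a load is from the range of $B$.

**THEOREM 4.1.** *There exist an integer $T\ge2^J\Gamma^4$, widths $\ell_1,\dots,\ell_T\ge\mu$ with $\ell_T=2^J\Gamma$, and $\mathcal C^1$ functions $\psi:\mathbb R^T\times\mathbb R\to\mathbb R$ and $\varphi:\mathbb R^T\to\mathbb R$ such that:*

*i. $\nabla\psi$ is $C$-Lipschitz, $\psi(0)=0$, $|\nabla\psi(0)|\le6$, and $|\partial_{x_i}\psi(x,s)|\le C(\ell_i+|x_i|)$.*

*ii. $\psi(x,s)=s\varphi(x)$ for $|s|\le1$. Moreover $\varphi(0)\ge0$ and $\varphi\le10\cdot2^J$.*

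*iii. $\partial_i\varphi\ge0$, with equality when $x_i\ge2\ell_i$. If $x_T<\ell_T$, then $|\nabla\varphi(x)|\ge\mu/3$.*

*iv. If $1\le k\le T$ and $|x_i|\le\ell_i/2$ for all $i\ge k$, then $\psi(x,s)=\psi(x_1,\dots,x_k,0,\dots,0,s)$.*

### 4.1. Construction.

Let $\chi=0$ on $(-\infty,\frac12]$, $\chi(\xi)=\sin^2(\pi(\xi-\frac12))$ on $[\frac12,1]$, and $\chi=1$ on $[1,\infty)$. Then
$$(\chi')^2=4\pi^2\chi(1-\chi)\ge2\chi(1-\chi).\tag{4.1}$$
Let $\beta(s)=1-\chi(|s|/2)$. It equals $1$ for $|s|\le1$ and $0$ for $|s|\ge2$. Let
$$\rho(\xi)=\int_{-\infty}^\xi\min\{1,(2-|r|)_+\}\,dr .$$
Thus $0\le\rho\le3$, $\rho'=1$ on $[-1,1]$, and $\rho'=0$ outside $(-2,2)$.

A block of level $0$ has $T_0=\Gamma^4+3\log_2\Gamma\le2\mu^{-2}$ variables. The first $\Gamma^4$ widths equal $\mu$. Each later width is twice the preceding one, so the last is $\Gamma$. We set
$$P_0(x,s)=\mu\,\beta(s)\sum_{i=1}^{T_0}\ell_i\,\chi(x_{i-1}/\ell_{i-1})\,\rho(x_i/\ell_i),$$
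where the factor $\chi$ is read as $1$ for $i=1$. This is a variant of the chain in [5].

Put $\sigma_n=2^n\Gamma$ and $m_n=2^n(6+4n/\Gamma)$. Then $m_n=2m_{n-1}+4\mu\sigma_n$, and $m_n\le10\cdot2^n$ for $n\le J$.

For $1\le n\le J$, a block of level $n$ is $x=(x^1,x^2,\xi)$, where $x^1,x^2$ are blocks of level $n-1$ and $\xi$ is a variable of width $\sigma_n$. Let $\xi^1,\xi^2$ be the last variables of $x^1,x^2$, and put $b_1=\chi(\xi^1/\sigma_{n-1})$ and $b_2=\chi(\xi^2/\sigma_{n-1})$. We set
$$\begin{aligned}P_n(x,s)={}&(1-b_1)P_{n-1}(x^1,s)+b_1P_{n-1}(x^2,s)\\&+\beta(2^{-n}s)\big[(m_{n-1}+\mu\sigma_{n-1})\,b_1+\mu\sigma_n\,b_2\,\rho(\xi/\sigma_n)\big].\end{aligned}\tag{4.2}$$
The two copies of $P_{n-1}$ enter through a convex combination. This doubles the length of the chain without doubling the Lipschitz constant.

We have $P_0\le3\mu(\Gamma^4\mu+2\Gamma)\le6$. By induction $0\le P_n\le m_n$, $P_n$ vanishes for $|s|\ge2^{n+1}$, and $P_n$ does not depend on $s$ for $|s|\le1$.

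Let $T\ge 2^J\Gamma^4$ be the length of a block of level $J$. Let $d(x,s)$ be the distance to the convex set $\{x_i\ge-\ell_i/2\text{ for all }i,\ |s|\le1\}$. We define
$$Z=\sqrt{1+d^2}-1,\qquad\psi=s\,(P_J-Z),\qquad\varphi=(P_J-Z)(\cdot,0).$$

### 4.2. Proof of Theorem 4.1.

Since $P_J(0,0)=P_0(0,0)\in[0,6]$, statement ii and the values at the origin in i are immediate. All the functions above have locally Lipschitz gradients, so it suffices to bound Hessians almost everywhere.

• *Proof of i.* Since $\ell_{i+1}\le2\ell_i$ in a block of level $0$, we have $|\partial_{x_i}P_0|\le C\mu$, hence $|\nabla P_0|\le C$. The Hessian of $P_0$ in $x$ is tridiagonal with bounded entries, because $\ell_i\ge\mu$. It follows that $\|\nabla^2P_0\|\le C$.

The bracket in (4.2) is bounded by $C2^n$, its gradient by $C/\Gamma$ and its Hessian by $C2^{-n}$. For $|s|\ge2^n$ only the last term of (4.2) is present, so $|\nabla P_n|\le C$ and $\|\nabla^2P_n\|\le C2^{-n}$ there. For $|s|\le2^n$ the factor $\beta$ equals $1$, and
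$$|\nabla P_n|\le\sup|\nabla P_{n-1}|+m_{n-1}|\nabla b_1|+C/\Gamma\le\sup|\nabla P_{n-1}|+C/\Gamma .$$
As $J\le\Gamma$, all the gradients $\nabla P_n$ are bounded by one absolute constant.

Let $H_n(s)=\operatorname{ess\,sup}_x\|\nabla^2P_n(x,s)\|$, the Hessian being taken in $(x,s)$. When (4.2) is differentiated twice, the terms containing a derivative of $b_1$ are bounded by $C/\sigma_n+Cm_n/\sigma_n^2\le C2^{-n}$. Therefore
$$H_n(s)\le H_{n-1}(s)+C2^{-n}\mathbf 1_{\{|s|\le2^{n+1}\}} .$$
Summing the geometric series gives $H_J(s)\le C/(1+|s|)$.

The gradient of $d^2/2$ is $1$-Lipschitz and $d\ge|s|-1$. Hence $|\nabla Z|\le1$ and $\|\nabla^2Z\|\le2/\sqrt{1+d^2}\le C/(1+|s|)$. The product rule now gives $\|\nabla^2\psi\|\le C$.

It remains to bound $\partial_{x_i}\psi$. First, $|s\,\partial_{x_i}Z|\le|s||x_i|/\sqrt{1+d^2}\le2|x_i|$. If $x_i$ is not the last variable of any block, then $\partial_{x_i}P_J$ is a partial derivative of a copy of $P_0$ multiplied by a weight in $[0,1]$. So it is at most $C\mu$ and vanishes for $|s|\ge2$. If $x_i$ is the last variable of a block of level $n$, it occurs only in the formulas of levels $n$ and $n+1$. Then $\partial_{x_i}P_J$ is bounded and vanishes for $|s|\ge2^{n+2}$. In both cases $|s\,\partial_{x_i}P_J|\le C\ell_i$.

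• *Proof of iii.* Fix $s=0$. We show by induction that all partial derivatives of $P_n$ are nonnegative, and that
$$|\nabla P_n|\ge\mu\quad\text{if all }x_i\ge-\ell_i\text{ and the last variable is less than }\sigma_n.\tag{4.3}$$
For $n=0$ the signs are clear. If $i$ is the first index with $x_i<\ell_i$, then $\partial_iP_0\ge\mu$.

Let $n\ge1$. The coefficient of $b_1$ in (4.2) is
$$P_{n-1}(x^2,0)-P_{n-1}(x^1,0)+m_{n-1}+\mu\sigma_{n-1}\ge\mu\sigma_{n-1}.$$
This gives the signs. It also shows that differentiating $b_1$ adds at least $\mu\chi'(\xi^1/\sigma_{n-1})$ to the derivative in $\xi^1$.

Assume now the hypotheses of (4.3). If $\xi^2\ge\sigma_{n-1}$, then $\partial_\xi P_n=\mu$. Otherwise the induction hypothesis applies to $x^2$. It also applies to $x^1$, unless $b_1=1$. All contributions being nonnegative, (4.1) yields
$$|\nabla P_n|^2\ge\mu^2\big[(1-b_1)^2+b_1^2+\chi'(\xi^1/\sigma_{n-1})^2\big]\ge\mu^2 .$$

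The partial derivatives of $-Z(\cdot,0)$ are nonnegative too. If some $x_i<-\ell_i$, then $d\ge\mu/2$ and $|\nabla Z|=d/\sqrt{1+d^2}\ge\mu/3$. With (4.3) this proves the lower bound on $|\nabla\varphi|$. Finally, no term varies with $x_i$ when $x_i\ge2\ell_i$.

• *Proof of iv.* Variables with $|x_i|\le\ell_i/2$ do not contribute to $Z$. In $P_0$, the terms of index $i>k$ vanish. For $P_n$ we argue by induction. If the index $k$ lies in $x^1$, then $b_1=b_2=0$ and $P_n=P_{n-1}(x^1,s)$. If it lies in $x^2$, then $b_2=0$, and the later variables enter only through $P_{n-1}(x^2,s)$. If $k$ is the last index, there is nothing to prove. $\blacksquare$

## 5. The Lower Bound for $(\mathcal P_\alpha)$.

### 5.1. The family of problems.

Let $\delta=15\sqrt\alpha$, and let $c_0>0$ be the absolute constant fixed in (5.2) below. Choose the largest power of two $\Gamma$ and the largest integer $J$ such that
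$$c_0\Gamma^{-2}\ge10\varepsilon,\qquad10c_0\delta\,2^J\le1.\tag{5.1}$$
Then $J\le C\log(1/\alpha)$ and $\Gamma^2\ge c_0/(40\varepsilon)$. If $c$ in (2.4) is small enough, we have $\varepsilon\le\frac12$, $\Gamma\ge2$ and $1\le J\le\Gamma$. Theorem 4.1 applies, and
$$T-1\ge2^{J-1}\Gamma^4\ge c\,\alpha^{-1/2}\varepsilon^{-2}.$$
With $|\ell|=(\sum_i\ell_i^2)^{1/2}$, set
$$\nu=\frac\varepsilon{\delta(2|\ell|+1)},\quad R_0=\frac2\nu+\delta,\quad n_0=\Big\lceil\Big(\frac{16R_0}{\delta\mu}\Big)^2\Big\rceil,\quad N=100\,T^2n_0 .$$

Choose $V$-orthonormal vectors $e_0,\dots,e_N$ whose images under the canonical isomorphism lie in $H$. Let $\Pi$ be the orthogonal projection onto their span, and write $w_i=(w,e_i)$. The known data are
$$A=I,\quad f=0,\quad Bu=\sum_{i=1}^Nu_ie_i,\quad g(y)=-y_0,\quad h(u)=\tfrac\nu2|u|^2,\quad U_{ad}=\mathbb R^N,\quad u^0=0 .$$

Divide $\{1,\dots,N\}$ into $T$ groups of $100Tn_0$ indices. The unknown is the choice of one index $\iota(i)$ in the $i$-th group, for each $i$. For $1\le k\le T$ define
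$$\theta_k(w)=c_0\delta^2\,\psi\Big(\frac{w_{\iota(1)}}\delta,\dots,\frac{w_{\iota(k)}}\delta,0,\dots,0,\frac{w_0}\delta\Big)\,\beta\Big(\frac{|\Pi w|}{R_0}\Big),\qquad\theta=\theta_T .$$
By Theorem 4.1 i, on $\{|\Pi w|\le2R_0\}$ the function $\delta^2\psi(\cdot/\delta)$ is bounded by $CR_0^2$ and its gradient by $CR_0$. So an absolute $c_0$ can be fixed such that, for all $k$ and $i$,
$$\operatorname{Lip}(\nabla\theta_k)\le\tfrac1{16},\qquad|\partial_{\iota(i)}\theta_k(w)|\le\tfrac1{16}\big(\delta\ell_i+|w_{\iota(i)}|\big).\tag{5.2}$$

Finally let
$$\Psi(w)=\tfrac14|w|^2+\theta(w),\qquad\Phi=\Psi^*-\tfrac12|\cdot|^2.\tag{5.3}$$
The function $\Psi$ is $\frac13$-strongly convex with a $\frac23$-Lipschitz gradient. By conjugation, $\Phi$ is $\frac12$-strongly convex with a $2$-Lipschitz gradient. Moreover $S=\nabla\Psi$, and the graph of $\nabla\Phi$ consists of the pairs
$$(y,z)=\big(\tfrac12w+\nabla\theta(w),\ \tfrac12w-\nabla\theta(w)\big),\qquad w\in V.\tag{5.4}$$

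Writing $u_\iota=(u_{\iota(1)},\dots,u_{\iota(T)})$, we obtain
$$j(u)=-c_0\delta\,\varphi(u_\iota/\delta)\,\beta(|u|/R_0)+h(u).$$
By Theorem 4.1 ii and (5.1), $j(0)\le0$ and $j\ge-1$. Every problem of the family thus belongs to $\mathcal C(1)$.

### 5.2. Location of the approximate solutions.

**LEMMA 5.1.** *The control of every $(\alpha,\varepsilon)$-solution satisfies $|u|\le R_0$ and $u_{\iota(T)}>\delta$.*

*Proof* - Set $w=y+z^*$ and $w^*=y^*+z$, so that $y=\nabla\Psi(w)$ and $y^*=\nabla\Psi(w^*)$. Strong convexity of $\Phi$ gives $G(y,z)\ge\frac14|y-y^*|^2$. With (2.1) we get
$$|y-y^*|\le2\sqrt\alpha,\qquad|w-w^*|\le6\sqrt\alpha,\qquad|w^*-Bu|\le3\sqrt\alpha.\tag{5.5}$$

Relation (2.2) reads $|\lambda(w-w^*)-e_0|\le\varepsilon$. Hence $\lambda>0$, $1/\lambda\le12\sqrt\alpha$ and $|q|\le\frac23(1+\varepsilon)\le1$. Relation (2.3) reads $|B^*q-\nu u|\le\varepsilon$, so $|u|\le2/\nu$.

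Let $\tilde w=w^*+e_0/\lambda$ and $\tilde q=\lambda(\nabla\Psi(\tilde w)-\nabla\Psi(w^*))$. Then $|\tilde q-q|\le\lambda|\tilde w-w|\le\varepsilon$. Both $w^*$ and $\tilde w$ are within $\delta$ of $Bu$. They therefore lie in the region $\{v:|v_0|\le\delta,\ |\Pi v|\le R_0\}$, on which $\theta(v)=c_0\delta v_0\varphi(v_\iota/\delta)$. With $x=w^*_\iota/\delta$ this gives $(B^*\tilde q)_\iota=c_0\nabla\varphi(x)$, and so
$$|c_0\nabla\varphi(x)-\nu u_\iota|\le2\varepsilon,\qquad|u_\iota-\delta x|\le\delta .$$

Suppose that $u_{\iota(T)}\le\delta$. Then $x_T\le2<\ell_T$, and $|\nabla\varphi(x)|\ge\mu/3$ by Theorem 4.1 iii. The unit vector $b=\nabla\varphi(x)/|\nabla\varphi(x)|$ has nonnegative entries, which vanish where $x_i\ge2\ell_i$. Thus $\nu(b,u_\iota)\le\nu\delta(2|\ell|+1)=\varepsilon$. Taking the scalar product with $b$, we obtain $c_0\mu/3\le3\varepsilon$. This contradicts (5.1). $\blacksquare$

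### 5.3. What one call reveals.

Every call allowed in Theorem 2.2 has the following form. The algorithm chooses $a\in[0,1]$ and $\zeta\in V$. It receives the pair (5.4) that satisfies $ay+(1-a)z=\zeta$, and the germ of $\Phi$ at $y$. The corresponding $w$ solves
$$w+2(2a-1)\nabla\theta(w)=2\zeta.\tag{5.6}$$
By (5.2) and the contraction principle, this solution exists and is unique. The answer is determined by $w$ and the germ of $\theta$ at $w$, because $\nabla\Psi$ is a homeomorphism and $\Phi(y)=(w,y)-\Psi(w)-\frac12|y|^2$.

We say that $\zeta$ is *$k$-blind* if $|\Pi\zeta|>R_0$, or if $|\zeta_{\iota(i)}|\le\delta\mu/16$ for all $i\ge k$.

**LEMMA 5.2.** *If $\zeta$ is $k$-blind, the answer is unchanged when $\theta$ is replaced with $\theta_k$.*

*Proof* - If $|\Pi\zeta|>R_0$, both functions vanish near $w=2\zeta$. In the other case, let $w$ solve (5.6) with $\theta_k$ in place of $\theta$. For $i\ge k$, relation (5.2) gives
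$$|w_{\iota(i)}|\le\tfrac18\delta\ell_i+\tfrac18\big(\delta\ell_i+|w_{\iota(i)}|\big),$$
so $|w_{\iota(i)}|\le\frac27\delta\ell_i<\frac12\delta\ell_i$. By Theorem 4.1 iv, $\theta=\theta_k$ near $w$. Hence $w$ also solves (5.6) for $\theta$, and the germs agree. $\blacksquare$

*Proof of Theorem 2.2* - Statement i was checked in Section 5.1. For ii, draw $\iota(1),\dots,\iota(T)$ independently and uniformly in their groups, and fix the random choices of the algorithm. We may assume that it makes exactly $T-1$ calls.

Consider a simulated run in which the $k$-th call is answered using $\theta_k$. Let $\zeta^1,\dots,\zeta^{T-1}$ be its queries, and let $\zeta^T=Bu$, where $u$ is its output. Then $\zeta^k$ depends only on $\iota(1),\dots,\iota(k-1)$.

If $|\Pi\zeta^k|\le R_0$, at most $n_0$ coordinates of $\zeta^k$ exceed $\delta\mu/16$ in modulus. By independence, $\zeta^k$ fails to be $k$-blind with probability at most $n_0/(100Tn_0)$. So with probability at least $99/100$, every $\zeta^k$ is $k$-blind.

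On this event, Lemma 5.2 and induction on $k$ show that the true run coincides with the simulated one. Since $Bu$ is $T$-blind, Lemma 5.1 shows that $u$ is not the control of an $(\alpha,\varepsilon)$-solution. Averaging over the random choices of the algorithm, we find one $\iota$ for which the probability of success is at most $1/100$. $\blacksquare$

**REMARK 5.1.** *These problems satisfy the hypotheses of [3].* We return to the triple $V\subset H\subset V'$. By the choice of the $e_i$, $B$ takes its values in $H$ and $g$ is continuous on $H$. Condition (4.2) of [3] holds because $\Phi$ and $\Phi^*$ are finite and continuous.

By (5.4), $\Phi'(y)=Ay+b(y)$ with $b$ bounded in $H$. For $y_\tau=(I+\tau A_H)^{-1}y$, convexity gives
$$\Phi(y)-\Phi(y_\tau)\ge\tau\big(Ay_\tau+b(y_\tau),Ay_\tau\big)_H\ge-\tfrac\tau4\sup|b|_H^2 ,$$
which is the regularity condition (2.8) of [3].

Components of $y$ orthogonal to $e_0,\dots,e_N$ increase the gap without changing the cost. The solutions of $(\mathcal P_\alpha)$ therefore lie in a bounded finite dimensional set, and the bound $|z|_H\le R$ is inactive for large $R$. Condition $(H_2)$ holds with $W=V'$. Condition $(H_1)$ holds with the exact state of the same control, since $y\mapsto G(y,Bu-Ay)$ is convex and vanishes there.

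## 6. An Example with a State Constraint.

Theorem 2.1 does not extend to a constraint $y\in K$, even when $K$ is a half-space and the problem is strictly feasible. Already the search for a feasible point has unbounded cost.

**THEOREM 6.1.** *Let $V$ and $A$ be as in Theorem 2.2. There is an absolute $\alpha_0>0$ with the following property. For every $n$ there are a closed half-space $K$ and a finite family in $\mathcal C(1)$, differing only in $\Phi$, such that:*

*i. each problem has a control of norm $1$ whose state is interior to $K$;*

*ii. for every $\alpha\le\alpha_0$ and every randomized algorithm making at most $n$ calls, there is a member of the family on which it finds $(y,u,z)$ satisfying (2.1) and $y\in K$ with probability at most $1/100$.*

*Proof* - Take the known data of Section 5.1 with $\nu=1$ and $N=1600(n+1)$. For one unknown index $\iota\in\{1,\dots,N\}$, define $\Phi$ by (5.3) with
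$$\theta(w)=c_1w_0\,\chi(w_\iota)\,\beta(|\Pi w|).$$
The absolute constant $c_1\le1$ is chosen so that $\operatorname{Lip}(\nabla\theta)\le1/16$. Let $K=\{y:y_0\ge c_1/2\}$. We have
$$(S(Bu))_0=c_1\chi(u_\iota)\beta(|u|).$$
So the problem is in $\mathcal C(1)$, and the $\iota$-th basis vector proves i.

By (5.5), which uses only (2.1), we have $|y-S(Bu)|\le5\sqrt\alpha$. If $5\sqrt{\alpha_0}<c_1/2$, then $y\in K$ forces $u_\iota>\frac12$ and $|u|<2$. A given output meets these conditions for at most $16$ values of $\iota$.

By (5.6), a query $\zeta$ is answered as if $\theta=0$ unless $2\zeta_\iota\ge\frac12$ and $|2\Pi\zeta|\le2$. This again concerns at most $16$ values of $\iota$. Draw $\iota$ uniformly and compare with the run for $\theta=0$. The probability of success is at most $16(n+1)/N=1/100$. $\blacksquare$

## 7. Conclusion.

Without state constraints, the optimality system of [3] can be solved in the sense of Definition 2.1 at a cost independent of $\Phi$ and of the dimension. In the range (2.4) this cost has exact order $\alpha^{-1/2}\varepsilon^{-2}$. Continuation in $\alpha$, randomization and local higher order information cannot reduce it. Outside this range, extrapolation does reduce it as soon as $\varepsilon^2\log(1/\alpha)\to\infty$.

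The transition thus occurs between $\varepsilon\approx(\log(1/\alpha))^{-2}$ and $\varepsilon\approx(\log(1/\alpha))^{-1/2}$. We have not located it more precisely. Our hard potentials are nonlocal and our control spaces grow with the accuracy, so faster methods may well exist for a fixed problem such as the obstacle problem. They would have to use more than the abstract hypotheses.
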